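\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}\newcommand{\Z}{\mathcal Z}
\newcommand{\cS}{\mathcal S}\newcommand{\cC}{\mathcal C}
\newcommand{\PO}{\mathcal P_\Omega}\newcommand{\PC}{\mathcal P_{\Omega^c}}
\newcommand{\RR}{\mathbb R}\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}\DeclareMathOperator{\tr}{tr}
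\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Convergence of incomplete HOOI with fewer singular value gaps\\
and without bounded iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The incomplete higher-order orthogonality iteration (iHOOI) computes a truncated
higher-order singular value decomposition of an $N$-way tensor with missing
entries. Xu proved that its finite limit points are KKT points if a singular
value gap persists in all $N$ modes, and that the KKT residual tends to zero if
the iterates are also bounded. He left open whether the gap condition can be
weakened or removed.

We drop the gap condition in any two consecutive modes, drop boundedness, and
determine the behavior of the whole sequence of imputed tensors: $k^{-\nu}\X^k$
converges for some rational $\nu\in[0,\frac12)$. Either $\nu=0$ and all limit
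points are KKT points, or the imputed entries escape in a fixed direction and the
objective obeys an exact power law. For rank-one approximation, for rank
$(r,r,1)$, and whenever at most two modes are compressed, no assumption remains.

We also show that no other set of modes can be exempted, that the gap condition
cannot be removed even for generic data, and that escape occurs for open sets of
data and starting points, with $\nu$ arbitrarily close to $\frac12$.
\end{abstract}

\section{Introduction}
Multi-way data are often compressed by a truncated higher-order singular value
decomposition (HOSVD) \cite{hosvd}, which represents a tensor by a small core and
one orthonormal basis per mode. Suppose that only the entries of
$\M\in\RR^{m_1\times\cdots\times m_N}$ indexed by $\Omega$ are known. For given
ranks $1\le r_n\le m_n$, Xu \cite{xu17} formulated the incomplete HOSVD problem
\begin{equation}\label{eq:prob}
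\min_{\cC,A}\ \tfrac12\|\PO(\cC\times_1A_1\cdots\times_NA_N-\M)\|^2
\quad\text{s.t. } A_n\in\RR^{m_n\times r_n},\ A_n^\top A_n=I,\ \forall n.
\end{equation}
His method, iHOOI, alternates one sweep of the higher-order orthogonality
iteration (HOOI) \cite{hooi} with one imputation of the missing entries.

The convergence theorem of \cite{xu17} has two hypotheses. The first is
\begin{equation}\label{eq:xugap}
\limsup_{k\to\infty}\frac{\sigma_{r_n+1}(G_n^k)}{\sigma_{r_n}(G_n^k)}<1
\quad\text{for all }n=1,\dots,N,
\end{equation}
where $G_n^k$ is the matrix decomposed in mode $n$ at iteration $k$. It implies
that every finite limit point is a KKT point. The second is boundedness of the
imputed tensors $\X^k$, which then implies that the KKT residual tends to zero.
The theorem does not assert that $\X^k$ converges, and it is vacuous if
$\|\X^k\|\to\infty$. The latter is a real possibility, since the infimum in
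\eqref{eq:prob} need not be attained even for matrices \cite{gillis}. In this
paper we find exactly in which modes \eqref{eq:xugap} can be dropped, and we
describe the whole sequence $\X^k$, whether it is bounded or not.

\subsection{Related work}
\subsubsection*{Convergence of HOOI and block coordinate methods}
For complete data $\X^k$ is constant, so the question of its convergence does not
arise. In that setting Uschmajew \cite{usch} proved convergence for rank one, and
Xu \cite{xu18} proved convergence of the subspaces when some limit point has a
gap in all $N$ modes. Li, Wang and Yang \cite[Theorem 4.1]{lwy} showed that a
limit point with a gap in the first $N-1$ modes is stationary.

For cyclic block minimization, Grippo and Sciandrone \cite{gs} and Tseng
\cite{tseng} observed that uniqueness of block minimizers is needed in all but
two blocks. Lemma~\ref{lem:sweep} is a quantitative form of their idea. Cycling
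among nonstationary points goes back to Powell \cite{powell}, and oscillation
caused by nonunique orthogonal updates appears in \cite{wzl}. For bounded descent
sequences, the use of the \L ojasiewicz inequality is standard \cite{ama,abs}.

\subsubsection*{Gradient trajectories at infinity}
Kurdyka, Mostowski and Parusi\'nski \cite{kmp} proved Thom's conjecture that a
convergent analytic gradient trajectory has a limiting secant. Grandjean
\cite{grand} proved the analogue at infinity for semialgebraic functions; see
\cite{djk} for definable functions. We borrow from \cite{kmp} the characteristic
exponents and the idea of multiplying the objective by a power of the radius.
These works concern gradient flows, whereas iHOOI is a discrete Gauss--Seidel
method whose factors may jump. The usual sufficient decrease estimates lose a
constant factor in the radial direction, which the argument of \cite{kmp} does
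not tolerate. We use instead the exact identity \eqref{eq:energy}, and we bound
the factor gradients by its nonradial part.

\subsection{Contributions}
\begin{itemize}
\renewcommand\labelitemi{--}
\item With a gap in only $N-2$ modes and no boundedness assumption, we prove that
$k^{-\nu}\X^k$ converges for a rational $\nu\in[0,\frac12)$
(Theorem~\ref{thm:main}). This contains the theorem of \cite{xu17}. For several
common rank patterns it holds unconditionally (Corollary~\ref{cor:free}).
\item We show that the gap condition can be dropped in a set of modes if and only
if that set is contained in two consecutive modes
(Proposition~\ref{prop:pattern}). We also give an index set for which iHOOI can
cycle between non-KKT points for almost all data
(Proposition~\ref{prop:generic}).
\item We show that $\nu=\frac{N-1}{2N-1}$ occurs for an open set of data and
starting points (Proposition~\ref{prop:escape}).
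\item For the alternating least squares method of \cite{xu17}, we prove
convergence of $k^{-\nu}\X^k$ with no assumption at all (Theorem~\ref{thm:als}).
\end{itemize}

\subsection{Notation and preliminaries}
Throughout, $N\ge2$ and $\|\cdot\|$ is the Frobenius norm. We write $\X_{(n)}$
for the mode-$n$ unfolding, $\times_n$ for the mode-$n$ product and $\circ$ for
the outer product. The operator $\PO$ sets the entries outside $\Omega$ to zero.
Singular values are in decreasing order, and $\sigma_i(G)=0$ for $i>\rank G$. For
$A=(A_1,\dots,A_N)$ with $A_n^\top A_n=I$, let $P_n=A_nA_n^\top$ and
\[
\Pi_A\X=\X\times_1P_1\cdots\times_NP_N .
\]
Thus $\Pi_A$ is an orthogonal projector. The letter $C$ denotes positive
constants that do not depend on the iteration index, and $a_k\sim b_k$ means
$a_k/b_k\to1$.

\subsection{Outline}
Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:conv} proves the
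main theorem, Section~\ref{sec:ex} gives the examples, and
Section~\ref{sec:end} lists what remains open. The appendices treat alternating
least squares and prove a lemma on polynomial functions.

\section{Algorithm}\label{sec:alg}
\subsection{Alternative formulation}
Treating the missing entries as variables and eliminating the core turns
\eqref{eq:prob} into \cite{xu17}
\begin{equation}\label{eq:prob2}
\min_{A,\X}\ g(A,\X)=\tfrac12\|\X-\Pi_A\X\|^2
\quad\text{s.t. } A_n^\top A_n=I,\ \forall n,\quad \PO\X=\PO\M .
\end{equation}

\subsection{Incomplete HOOI}
\begin{algo}[iHOOI \cite{xu17}]\label{alg}
Start from a feasible $(A^0,\X^0)$. For $k=0,1,\dots$:
\begin{enumerate}
\item For $n=1,\dots,N$, let $A_n^{k+1}$ consist of $r_n$ leading left singular
vectors of
\[
G_n^k=\big(\X^k\times_{i<n}(A_i^{k+1})^\top\times_{i>n}(A_i^k)^\top\big)_{(n)}.
\]
If they are not unique, any choice is allowed.
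\item Set $\T^k=\Pi_{A^{k+1}}\X^k$ and $\X^{k+1}=\PO\M+\PC\T^k$.
\end{enumerate}
\end{algo}

We denote the approximations within a sweep, and the gains of the updates, by
\[
\T_n^k=\X^k\times_{i\le n}P_i^{k+1}\times_{i>n}P_i^k\quad(0\le n\le N),\qquad
\Delta_n^k=\|\T_n^k\|^2-\|\T_{n-1}^k\|^2\ge0 .
\]
Then $\T_N^k=\T^k$, and update $n$ lowers $g$ by $\frac12\Delta_n^k$.

\subsection{Extension}
Section~\ref{sec:conv} uses only that $\PO$ and $\PC$ are complementary
orthogonal projectors. Its results therefore also hold for the version of iHOOI
in \cite{xu17} with general linear measurements $\mathcal L(\M)$, where $\PC$ is
replaced by the projector onto $\ker\mathcal L$.

\section{Convergence Analysis}\label{sec:conv}
We say that mode $n$ \emph{has a gap} if there is $\kappa<1$ such that
$\sigma_{r_n+1}(G_n^k)\le\kappa\,\sigma_{r_n}(G_n^k)$ for all large $k$.
Condition \eqref{eq:xugap} asks this of every mode. We ask for less.

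\begin{assumption}\label{as}
There are modes $p<q$ such that every mode $n<p$ and every mode $n>q$ has a gap,
and $r_n=m_n$ for $p<n<q$.
\end{assumption}

The last requirement is void if $q=p+1$. Nothing is required of modes $p$ and
$q$.

\subsection{First-order optimality conditions}
For feasible $(A,\X)$ let $G_n=(\X\times_{i\ne n}A_i^\top)_{(n)}$. The KKT
conditions of \eqref{eq:prob2} ask for multipliers $\Lambda_n$ and $\mathcal Y$
with $G_nG_n^\top A_n=A_n\Lambda_n$ for all $n$ and
$\X-\Pi_A\X+\PO\mathcal Y=0$. The norm of the gradient of the Lagrangian,
minimized over the multipliers, is
\[
\res(A,\X)=\Big(\|\PC(\X-\Pi_A\X)\|^2
+\sum_{n=1}^N\|(I-P_n)G_nG_n^\top P_n\|^2\Big)^{1/2}.
\]
Let $\T=\Pi_A\X$, and let $P_{-n}$ be the Kronecker product of the $P_i$ with
$i\ne n$. From $G_nG_n^\top=\X_{(n)}P_{-n}\X_{(n)}^\top$ and
$\T_{(n)}=P_n\X_{(n)}P_{-n}$ we obtain
\begin{equation}\label{eq:grad}
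(I-P_n)G_nG_n^\top P_n=(I-P_n)\X_{(n)}\T_{(n)}^\top=(\X-\T)_{(n)}\T_{(n)}^\top .
\end{equation}

\subsection{Convergence result}
The proof rests on four lemmas. The first concerns a single update. Its last
inequality is a projector form of the key lemma of \cite{xu17}.

\begin{lemma}\label{lem:one}
Let $P$ and $Q$ be orthogonal projectors of rank $r$, where $Q$ projects onto $r$
leading left singular vectors of $G$. Put $\sigma_i=\sigma_i(G)$ and
$\Delta=\|QG\|^2-\|PG\|^2$. Then:
\begin{enumerate}
\item[(a)] $(I-Q)GG^\top Q=0$ and $\|(I-P)GG^\top P\|\le\|PG\|\sqrt\Delta$.
\item[(b)] $(\sigma_r^2-\sigma_{r+1}^2)\|Q-P\|^2\le2\Delta$.
\item[(c)] If $\sigma_{r+1}\le\kappa\sigma_r$ with $0\le\kappa<1$, then
$\|(Q-P)G\|^2\le\frac{1+\kappa^2}{1-\kappa^2}\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $H=GG^\top$ commutes with $Q$, which gives the identity in (a). Let
$W$ be the orthogonal projector onto the row space of $PG$. Since $\rank W\le r$,
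\[
\|QG\|^2\ge\|GW\|^2=\|PG\|^2+\|(I-P)GW\|^2 .
\]
Now (a) follows from $(I-P)HP=(I-P)GW(PG)^\top$.

Put $a_1=\tr(HQ(I-P)Q)$ and $a_2=\tr(H(I-Q)P(I-Q))$. As $H$ commutes with $Q$, we
have $\Delta=a_1-a_2$ and $\|(Q-P)G\|^2=a_1+a_2$. The positive semidefinite
matrices $Q(I-P)Q$ and $(I-Q)P(I-Q)$ both have trace $h=\frac12\|Q-P\|^2$. Hence
$a_1\ge\sigma_r^2h$ and $a_2\le\sigma_{r+1}^2h$, which gives (b). In (c) these
bounds give $a_2\le\kappa^2a_1$, and the claim follows.
\end{proof}

Next we isolate the structure that the proof uses. Consider feasible pairs
$(A^{k+1},\X^k)$ and tensors $\T^k$, and put $\R^k=\X^k-\T^k$. We call this an
\emph{imputation sequence} if for all $k$
\begin{gather}
\X^{k+1}=\PO\M+\PC\T^k,\qquad \Pi_{A^{k+1}}\T^k=\T^k,\qquad
\ip{\R^k}{\T^k}=0,\label{eq:imp1}\\
e_k:=\tfrac12\dist(\X^{k+1},\RR\T^k)^2-\tfrac12\|\R^{k+1}\|^2\ge0.\label{eq:imp2}
\end{gather}
Let $\cS^k=\T^k/\|\T^k\|$, with $\cS^k=0$ if $\T^k=0$, and define
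\[
\V^k=\X^{k+1}-\X^k=-\PC\R^k,\qquad
w_k=\Big(\tfrac12\|\V^k-\ip{\V^k}{\cS^k}\cS^k\|^2+e_k\Big)^{1/2}.
\]
We have $\|\X^{k+1}-\T^k\|^2=\|\R^k\|^2-\|\V^k\|^2$ and
$\ip{\X^{k+1}-\T^k}{\cS^k}=\ip{\V^k}{\cS^k}$. Therefore
\begin{equation}\label{eq:energy}
\delta_k^2:=\tfrac12\|\R^k\|^2-\tfrac12\|\R^{k+1}\|^2=\ip{\V^k}{\cS^k}^2+w_k^2 .
\end{equation}
In particular $w_k\le\delta_k$, $\|\V^k\|\le\sqrt2\,\delta_k$, and
$\frac12\|\R^k\|^2$ decreases to a limit $g_*$. Finally, set
\begin{gather*}
f_k=\tfrac12\|\R^k\|^2-g_*,\qquad d_k=\delta_k+\delta_{k-1},\qquad
\rho_k=\|\PC\X^k\|,\\
\Gamma_k=\|\T^k\|\,\|\Pi_{A^{k+1}}\R^k\|
+\sum_{n=1}^N\|\R^k_{(n)}(\T^k_{(n)})^\top\| .
\end{gather*}
The estimate that we need is
\begin{equation}\label{eq:key}
\Gamma_k\le C(\rho_kw_k+d_k)\quad\text{for all large }k .
\end{equation}
It is essential that the possibly unbounded factor $\rho_k$ multiplies only
$w_k$.

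\begin{lemma}\label{lem:sweep}
Algorithm~\ref{alg} generates an imputation sequence. Under Assumption~\ref{as}
it satisfies \eqref{eq:key}. If modes $2,\dots,N$ have a gap, then
$\Gamma_k\le C\delta_{k-1}$ for all large $k$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:imp1} is clear, and $\Pi_{A^{k+1}}\R^k=0$. Since $\RR\T^k$
lies in the range of $\Pi_{A^{k+1}}$,
\begin{equation}\label{eq:gain}
w_k^2\ge e_k\ge g(A^{k+1},\X^{k+1})-g(A^{k+2},\X^{k+1})
=\tfrac12\sum_n\Delta_n^{k+1}\ge0 .
\end{equation}
This proves \eqref{eq:imp2}. If mode $n$ has a gap, then for large $k$
Lemma~\ref{lem:one}(c) gives
\begin{equation}\label{eq:step}
\|\T_n^{k+1}-\T_{n-1}^{k+1}\|=\|(P_n^{k+2}-P_n^{k+1})G_n^{k+1}\|\le Cw_k .
\end{equation}

Fix $n$ and let $B=(I-P_n^{k+1})\X^k_{(n)}=(I-P_n^{k+1})\R^k_{(n)}$. Then
$\|B\|\le\|\R^0\|$. By \eqref{eq:grad}, the matrix to be bounded is
$B(\T^k_{(n)})^\top$. It vanishes if $r_n=m_n$.

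Suppose that all modes after $n$ have a gap. By Lemma~\ref{lem:one}(a) and
\eqref{eq:grad}, $B(\T_n^k)_{(n)}^\top=0$. Hence \eqref{eq:step} gives
\[
\|B(\T^k_{(n)})^\top\|\le\|B\|\,\|\T_N^k-\T_n^k\|\le C\delta_{k-1}.
\]
This covers $n\ge q$, and it proves the last assertion of the lemma.

For $n\le p$ we look ahead to the next sweep. Let $\T'=\T_{n-1}^{k+1}$ and
$B'=(I-P_n^{k+1})\X^{k+1}_{(n)}$. We have three bounds:
\[
\|B'(\T'_{(n)})^\top\|\le\sqrt2\,w_k\|\T'\|,\qquad
\|B'-B\|\le\sqrt2\,w_k,\qquad \|\T'-\T^k\|\le C\delta_k .
\]
The first follows from Lemma~\ref{lem:one}(a), \eqref{eq:grad} and
\eqref{eq:gain}. The second holds because $(I-P_n^{k+1})\cS^k_{(n)}=0$. The third
follows from $\T_0^{k+1}-\T^k=\Pi_{A^{k+1}}\V^k$ and \eqref{eq:step} for the
modes before $n$. Since $\|\T'\|\le\|\X^{k+1}\|\le\rho_k+C$, we conclude that
\[
\|B(\T^k_{(n)})^\top\|\le\|B'(\T'_{(n)})^\top\|+\|B'-B\|\|\T'\|+\|B\|\|\T'-\T^k\|
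\le C(\rho_kw_k+\delta_k).\qedhere
\]
\end{proof}

The next lemma is proved in Appendix~\ref{app:poly}. Part (ii) is a gradient
inequality at infinity of the type studied in \cite{dg}. Parts (iii) and (iv) are
counterparts of \cite[Propositions 4.2 and 5.3]{kmp}.

\begin{lemma}\label{lem:poly}
Let $E$ be a Euclidean space, let $Y$ be a compact semialgebraic analytic
submanifold of a Euclidean space, and let $\psi$ be a polynomial restricted to
$E\times Y$. Gradients are taken along $E\times Y$. At a point $(x,y)$ put
$\rho=\|x\|$ and, if $x\ne0$,
\[
s=-\ip{\nabla_x\psi}{x}/\rho,\qquad
\tau=\big(\|\nabla_x\psi\|^2-s^2+\rho^{-2}\|\nabla_y\psi\|^2\big)^{1/2}.
\]
\begin{enumerate}
\item[(i)] There are $\theta\in(0,1)$, $\beta>0$ and $R_0\ge1$ such that
$\|\nabla\psi\|\ge\psi^\theta$ whenever $R\ge R_0$, $\rho\le R$ and
$0<\psi\le R^{-\beta}$.
\item[(ii)] There is $c>0$ such that $|s|+\tau\ge c\,\psi/\rho$ whenever
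$\rho\ge1/c$ and $0<\psi\le c$.
\item[(iii)] There is a finite set $L$ of positive rationals, depending only on
$\dim E$, $Y$ and the degree of $\psi$, with the following property. For all
$K\ge1$ and $\alpha>0$ there are $\eps\in(0,1]$ and $D\ge1$ such that, at every
point with $\rho\ge D$, $0<\psi\le\rho^{-\alpha}$ and $\tau\le K|s|$, some
$\ell\in L$ satisfies
\[
|\rho s/\psi-\ell|\le\rho^{-\eps},\qquad 1/D\le\rho^\ell\psi\le D .
\]
\item[(iv)] For every rational $\ell>0$ and every $a>0$ there are
$\vartheta\in(0,1)$ and $\eta>0$ such that
$|\rho^\ell\psi-a|^\vartheta\le\rho^{\ell+1}\tau+\rho^{-\eta}$ whenever
$\rho\ge1$ and $|\rho^\ell\psi-a|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:dich}
An imputation sequence that satisfies \eqref{eq:key} has exactly one of the
following properties.
\begin{enumerate}
\item[(a)] $\sum_k\delta_k<\infty$ and $f_k=o(1/k)$.
\item[(b)] There are a rational $\nu\in(0,\frac12)$ and a tensor $\Z\ne0$ such
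that
\[
k^{-\nu}\X^k\to\Z,\qquad f_k\sim\frac{\nu^2\|\Z\|^2}{1-2\nu}\,k^{2\nu-1}.
\]
The exponent $\nu$ lies in a finite set determined by the sizes $m_n$ and ranks
$r_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
The two properties exclude each other. If some $f_k$ is zero, then (a) holds, so
assume $f_k>0$ for all $k$. If $\T^k=0$, then
$\|\R^{k+1}\|\le\|\PO\M\|\le\|\R^k\|$. If this happened infinitely often, we
would get $g_*=\frac12\|\PO\M\|^2$ and $f_{k+1}=0$. Hence $\T^k\ne0$ for large
$k$. All indices below are assumed large.

Let $E$ be the range of $\PC$. Let $Y$ be the set of $y=(\cC,A)$ with
$\cC\in\RR^{r_1\times\cdots\times r_N}$, $\|\cC\|=1$ and $A_n^\top A_n=I$. Define
\[
\cS(y)=\cC\times_1A_1\cdots\times_NA_N,\qquad
\psi(x,y)=\tfrac12\|\PO\M+x\|^2-\tfrac12\ip{\PO\M+x}{\cS(y)}^2-g_* .
\]
Put $x^k=\PC\X^k$, and let $y^k$ be the point with factors $A^{k+1}$ and
$\cS(y^k)=\cS^k$. By \eqref{eq:imp1}, $\ip{\X^k}{\cS^k}=\|\T^k\|$. Since
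$\|\cS\|=1$ on $Y$, the derivative of $\psi$ at $(x^k,y^k)$ along a tangent
vector $(\dot\cC,\dot A)$ of $Y$ is $-\|\T^k\|\ip{\R^k}{\dot\cS}$, where
\[
\dot\cS=\dot\cC\times_1A_1^{k+1}\cdots\times_NA_N^{k+1}
+\sum_n\cS^k\times_n\dot A_n(A_n^{k+1})^\top .
\]
Consequently, at $(x^k,y^k)$,
\begin{equation}\label{eq:psi}
\psi=f_k,\qquad\nabla_x\psi=-\V^k,\qquad\|\nabla_y\psi\|\le\Gamma_k .
\end{equation}
We shall often use the concavity inequality
$\mu f_k^{\mu-1}\delta_k^2\le f_k^\mu-f_{k+1}^\mu$, valid for $0<\mu\le1$.

\smallskip\noindent\emph{Step 1: convergence or escape.}
Take $\theta,\beta,R_0$ from Lemma~\ref{lem:poly}(i). Suppose that
$f_j\le R^{-\beta}$, where $R=\max(R_0,2\rho_j)$. If $k\ge j$ and $\rho_k\le R$,
then \eqref{eq:key} and \eqref{eq:psi} give $f_k^\theta\le CRd_k$, with $C$
independent of $j$ and $R$. Thus
$\delta_k^2\le CRd_k(f_k^{1-\theta}-f_{k+1}^{1-\theta})$, and so
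\[
\delta_k\le\tfrac14d_k+CR(f_k^{1-\theta}-f_{k+1}^{1-\theta}).
\]
If $\rho_j,\dots,\rho_J\le R$, summation gives
$\sum_{k=j}^J\delta_k\le\delta_{j-1}+CRf_j^{1-\theta}$. This is at most $R/4$
once $j$ exceeds a threshold independent of $R\ge1$. Then
$\rho_{J+1}\le R/2+\sqrt2R/4\le R$. By induction the bounds hold for all $J$.
Hence $\sum\delta_k<\infty$ and $\sum f_k^\theta<\infty$. As $f_k$ is monotone,
(a) follows.

In the remaining case $f_j>\max(R_0,2\rho_j)^{-\beta}$ for all large $j$. Since
$f_j\to0$, this means
\begin{equation}\label{eq:lower}
\rho_k\to\infty,\qquad f_k\ge(2\rho_k)^{-\beta}.
\end{equation}
We show that (b) then holds. Let $s_k=\ip{\V^k}{x^k}/\rho_k$ and $\tau_k$ be the
values of $s$ and $\tau$ at $(x^k,y^k)$. The difference $x^k-\T^k=\R^k-\PO\M$ is
bounded, so $\|\cS^k-x^k/\rho_k\|\le C/\rho_k$. Therefore \eqref{eq:energy},
\eqref{eq:key} and \eqref{eq:psi} imply
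\begin{equation}\label{eq:tau}
\tau_k\le C(w_k+d_k/\rho_k),\qquad
\delta_k^2\ge s_k^2+w_k^2-C|s_k|\delta_k/\rho_k .
\end{equation}
By Lemma~\ref{lem:poly}(ii),
\begin{equation}\label{eq:BL}
f_k/\rho_k\le C(|s_k|+\tau_k)\le Cd_k .
\end{equation}
Finally, $\rho_{k+1}^2=\rho_k^2+2\rho_ks_k+\|\V^k\|^2$ gives
\begin{equation}\label{eq:logrho}
\log(\rho_{k+1}/\rho_k)=s_k/\rho_k+O(\delta_k^2/\rho_k^2)\to0 .
\end{equation}

\smallskip\noindent\emph{Step 2: summable errors.}
Put $\xi_k=\delta_k/\rho_k$. By \eqref{eq:BL},
$\xi_k^2\le C(\delta_k^2/f_k)(\xi_k+\xi_{k-1})$. Hence
\begin{equation}\label{eq:xi}
\xi_k\le\tfrac13\xi_{k-1}+C\delta_k^2/f_k .
\end{equation}
We sum this, using $\delta_k^2/f_k\le\log(f_k/f_{k+1})$ and
$\log(\rho_{k+1}/\rho_k)\le\sqrt2\,\xi_k$. The result is
$\log\rho_k\le C\log(1/f_k)$, that is, $f_k\le\rho_k^{-\alpha}$ for some
$\alpha>0$.

Now let $\gamma>0$ and $\mu=\min(1,\gamma/\beta)$. Multiplying \eqref{eq:xi} by
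$f_k^\mu\le f_{k-1}^\mu$ and summing gives
$\sum_{j\ge k}f_j^\mu(\xi_j+\xi_{j-1})\le Cf_k^\mu$. By \eqref{eq:lower},
$\rho_j^{-\gamma}\le Cf_j^\mu$. Thus, for every $\gamma>0$, there is $\gamma'>0$
with
\begin{equation}\label{eq:tail}
\sum_{j\ge k}d_j\rho_j^{-1-\gamma}=O(\rho_k^{-\gamma'}).
\end{equation}

\smallskip\noindent\emph{Step 3: the exponent.}
Let $\bar\ell=\max(L\cup\{\beta+1\})$. For $0<\ell\le\bar\ell$ put
$F_k=\rho_k^\ell f_k$. By \eqref{eq:logrho},
\begin{equation}\label{eq:logF}
\log\frac{F_{k+1}}{F_k}\le-\frac{\delta_k^2}{f_k}+\ell\frac{s_k}{\rho_k}
+C\frac{d_k}{\rho_k^2}.
\end{equation}
Call $k$ \emph{radial} if $\tau_k\le K|s_k|$, where $K\ge1$ is chosen as follows.
If $k$ is not radial, then $|s_k|\le\tau_k/K$, and $f_k/\rho_k\le C\tau_k$ by
\eqref{eq:BL}. If moreover $w_k\ge d_k/\rho_k$, then $\tau_k\le Cw_k$ and so
$|s_k|/\rho_k\le Cw_k^2/(Kf_k)$. If instead $w_k<d_k/\rho_k$, then
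$|s_k|/\rho_k\le Cd_k/\rho_k^2$. These constants do not depend on $K$. We can
therefore fix $K$ such that every nonradial $k$ satisfies
\[
\bar\ell\,|s_k|/\rho_k\le w_k^2/(2f_k)+Cd_k/\rho_k^2 .
\]

Apply Lemma~\ref{lem:poly}(iii) with this $K$ and the $\alpha$ of Step 2. It
assigns to each large radial $k$ a unique $\ell'\in L$, which we call the
\emph{type} of $k$. For such $k$ we have $0<s_k\le Cf_k/\rho_k$. If
$\ell'\ge\ell$, then \eqref{eq:tau} yields
\[
-\frac{\delta_k^2}{f_k}+\ell\frac{s_k}{\rho_k}
\le-\frac{w_k^2}{f_k}-\frac{s_k}{\rho_k}\Big(\frac{\rho_ks_k}{f_k}-\ell\Big)
+C\frac{\delta_k}{\rho_k^2}
\le-\frac{w_k^2}{f_k}+Cd_k\rho_k^{-1-\eps}.
\]
Inserting both cases into \eqref{eq:logF}, we obtain
\begin{equation}\label{eq:mono}
\log\frac{F_{k+1}}{F_k}\le-\frac{w_k^2}{2f_k}+C_0d_k\rho_k^{-1-\eps}
\end{equation}
for every large $k$ that is not radial of type less than $\ell$. The last term is
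summable by \eqref{eq:tail}.

If only finitely many $k$ were radial, then \eqref{eq:mono} with $\ell=\beta+1$
would make $F_k$ bounded, contrary to \eqref{eq:lower}. From now on let $\ell$ be
the smallest type that occurs infinitely often. Then \eqref{eq:mono} holds for
all large $k$. With $U_k=C_0\sum_{j\ge k}d_j\rho_j^{-1-\eps}$, the sequence
$\log F_k+U_k$ is nonincreasing. It is bounded below, because $F_k\ge1/D$
infinitely often. Hence
\[
F_k=\rho_k^\ell f_k\to a\in(0,\infty).
\]
For $\ell'\ne\ell$ the numbers $\rho_k^{\ell'}f_k$ eventually leave $[1/D,D]$.
So every large radial $k$ has type $\ell$.

\smallskip\noindent\emph{Step 4: the direction.}
The sequence $H_k=\log(F_k/a)+U_k$ decreases to zero, and
$H_k-H_{k+1}\ge w_k^2/(2f_k)$. Lemma~\ref{lem:poly}(iv) and \eqref{eq:tail} give
$\gamma\in(0,1]$ with
\[
H_k^\vartheta\le C\big(|F_k-a|^\vartheta+U_k^\vartheta\big)
\le C\big(\rho_k\tau_k/f_k+\rho_k^{-\gamma}\big).
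\]
Suppose that $w_k>d_k\rho_k^{-\gamma}$. Then $H_k>0$, and $\tau_k\le Cw_k$ by
\eqref{eq:tau}. Moreover $\rho_k^{-\gamma}<w_k/d_k\le C\rho_kw_k/f_k$ by
\eqref{eq:BL}. Thus $H_k^\vartheta\le C\rho_kw_k/f_k$, and
\[
\frac{w_k}{\rho_k}=\frac{w_k^2/f_k}{\rho_kw_k/f_k}
\le C\,\frac{H_k-H_{k+1}}{H_k^\vartheta}
\le C\big(H_k^{1-\vartheta}-H_{k+1}^{1-\vartheta}\big).
\]
For the other indices, $w_k/\rho_k\le d_k\rho_k^{-1-\gamma}$. By \eqref{eq:tail}
and \eqref{eq:tau} we conclude that
\begin{equation}\label{eq:length}
\sum_k\tau_k/\rho_k<\infty .
\end{equation}
The point $x^{k+1}$ is within $\tau_k$ of the positive multiple
$(1+s_k/\rho_k)x^k$ of $x^k$. Hence
$\|x^{k+1}/\rho_{k+1}-x^k/\rho_k\|\le2\tau_k/\rho_{k+1}$, and $x^k/\rho_k$
converges.

\smallskip\noindent\emph{Step 5: the growth law.}
If $k$ is not radial, then $|s_k-\ell f_k/\rho_k|\le C\tau_k$. If $k$ is radial,
then $|s_k-\ell f_k/\rho_k|\le f_k\rho_k^{-1-\eps}\le Cd_k\rho_k^{-\eps}$. So
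\eqref{eq:logrho}, \eqref{eq:tail} and \eqref{eq:length} give
\[
\log(\rho_{k+1}/\rho_k)=\ell F_k\rho_k^{-\ell-2}+\zeta_k,\qquad
\sum_k|\zeta_k|<\infty .
\]
Put $\tilde\rho_k=\rho_k\exp(\sum_{j\ge k}\zeta_j)$. Then
$\tilde\rho_k\sim\rho_k$ and
$\log(\tilde\rho_{k+1}/\tilde\rho_k)\sim\ell a\,\tilde\rho_k^{-\ell-2}$. Hence
\[
\tilde\rho_{k+1}^{\,\ell+2}-\tilde\rho_k^{\,\ell+2}\to\ell(\ell+2)a .
\]
It follows that $\rho_k\sim bk^\nu$, where $\nu=1/(\ell+2)$ and
$b^{\ell+2}=\ell(\ell+2)a$. Thus $k^{-\nu}\X^k\to\Z:=b\lim x^k/\rho_k$, and
\[
f_k\sim a\rho_k^{-\ell}\sim\frac{b^2}{\ell(\ell+2)}\,k^{-\ell\nu}
=\frac{\nu^2\|\Z\|^2}{1-2\nu}\,k^{2\nu-1}.
\]
Finally, $\ell\in L$, and $\dim E$ takes finitely many values for given sizes.
\end{proof}

We can now state the main result.

\begin{theorem}[Global convergence of Algorithm~\ref{alg}]\label{thm:main}
Let $\{(A^k,\X^k)\}$ be generated by Algorithm~\ref{alg}, for any data, index set
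and starting point. Suppose that Assumption~\ref{as} holds, and let
$g_*=\lim g(A^k,\X^k)$. Then $k^{-\nu}\X^k$ converges for a rational
$\nu\in[0,\frac12)$, taken from a finite set that depends only on the sizes and
ranks, and exactly one of the following holds.
\begin{enumerate}
\item[(a)] $\nu=0$, and
\[
\sum_k\|\X^{k+1}-\X^k\|<\infty,\qquad\sum_k\res(A^k,\X^k)<\infty,\qquad
g(A^k,\X^k)-g_*=o(1/k).
\]
Every limit point of $\{(A^k,\X^k)\}$ is a KKT point. If all modes have a gap,
then $\Pi_{A^k}\X^k$ also converges to a tensor $\bar\T$, and $P_n^k$ converges
for every $n$ with $\rank\bar\T_{(n)}=r_n$.
\item[(b)] $\nu>0$, and the limit $\Z$ satisfies $\Z\ne0$, $\PO\Z=0$ and
$\rank\Z_{(n)}\le r_n$ for all $n$. Moreover,
\[
g(A^k,\X^k)-g_*\sim\frac{\nu^2\|\Z\|^2}{1-2\nu}\,k^{2\nu-1},\qquad
\Big(\frac1k\sum_{j=k}^{2k-1}\res(A^j,\X^j)^2\Big)^{1/2}=O(k^{2\nu-1}).
\]
\end{enumerate}
In both cases, if modes $2,\dots,N$ have a gap, then
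\begin{equation}\label{eq:half}
\sum_k\res(A^{k+1},\X^k)^2<\infty .
\end{equation}
\end{theorem}

\begin{remark}
A single finite limit point forces case (a). So the theorem contains both
assertions of the theorem in \cite{xu17}, under a weaker gap condition and with
convergence of the whole sequence $\X^k$. By \eqref{eq:half}, under
\eqref{eq:xugap} the KKT residual measured just before each imputation tends to
zero even if the iterates are unbounded. The objective alone distinguishes the
two cases: $k\,(g(A^k,\X^k)-g_*)$ tends to $0$ in (a) and to $\infty$ in (b).
\end{remark}

\begin{proof}
By Lemma~\ref{lem:sweep}, Lemma~\ref{lem:dich} applies. Its statements about
$f_k$ carry over to the objective, because
$f_k\le g(A^k,\X^k)-g_*\le f_{k-1}$. By \eqref{eq:grad},
\[
\res(A^{k+1},\X^k)\le\|\V^k\|+\Gamma_k .
\]
With the last assertion of Lemma~\ref{lem:sweep} and $\sum\delta_k^2<\infty$,
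this proves \eqref{eq:half}. The expressions inside the norms defining $\res$ are
linear or quadratic in $\X$, with bounded coefficients. Hence, for large $k$,
\begin{equation}\label{eq:res}
\res(A^{k+1},\X^{k+1})\le\res(A^{k+1},\X^k)+C(1+\rho_k)\|\V^k\|
\le C(1+\rho_k)d_k .
\end{equation}

In case (a) of Lemma~\ref{lem:dich}, both series in (a) converge, and limit
points are KKT points by continuity of $\res$. If all modes have a gap, then
\eqref{eq:step} gives $\|\T_n^{k+1}-\T^k\|\le C\delta_k$ for $0\le n\le N$. So
$\T^k$ and $\T_0^k=\Pi_{A^k}\X^k$ converge to a common limit $\bar\T$. If
$\rank\bar\T_{(n)}=r_n$, then for large $k$ the matrix $(\T_0^k)_{(n)}$ has rank
$r_n$ and $P_n^k$ projects onto its column space. Thus $P_n^k$ converges.

In case (b), $\PO\X^k$ and $\R^k$ are bounded. Hence $\PO\Z=0$ and
$k^{-\nu}\T^k\to\Z$, which gives the rank bounds. Finally, \eqref{eq:res} yields
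\[
\sum_{j=k}^{2k-1}\res(A^j,\X^j)^2\le Ck^{2\nu}f_{k-2}\le Ck^{4\nu-1}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:free}
Assumption~\ref{as}, and hence Theorem~\ref{thm:main}, holds for all data, index
sets and starting points in each of the following cases:
\begin{enumerate}
\item[(i)] $r_n<m_n$ for at most two modes;
\item[(ii)] $r_1=\dots=r_N=1$;
\item[(iii)] $N=3$ and the ranks are a permutation of $(r,r,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $r_n\ge\min(m_n,\prod_{i\ne n}r_i)$, then $\sigma_{r_n+1}(G_n^k)=0$, so mode
$n$ has a gap. In case (i), choose $p<q$ so that $r_n=m_n$ for all other modes.
In case (ii) every mode has a gap. In case (iii), mode $1$ or mode $3$ has a gap.
\end{proof}

Case (i) includes the face recognition experiment of \cite{xu17}.

\begin{remark}[A pointwise version]
Without Assumption~\ref{as}, a finite limit point at which
$\sigma_{r_n}(G_n)>\sigma_{r_n+1}(G_n)$ for $n\le N-2$ is still a KKT point. This
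requires one mode fewer than \cite[Theorem 4.1(c)]{lwy}. To see it, pass to a
subsequence converging to the point. Since $\Delta_n^k\to0$,
Lemma~\ref{lem:one}(b) gives $P_n^{k+1}-P_n^k\to0$ successively for
$n=1,\dots,N-2$. Hence $G_n^k(G_n^k)^\top\to G_nG_n^\top$ for $n\le N-1$, and
Lemma~\ref{lem:one}(a) gives the KKT conditions in these modes. At
$(A^k,\X^{k-1})$ the condition in mode $N$ holds exactly, and the condition on
$\X$ is violated by $\|\V^{k-1}\|$. Both pass to the limit because
$\V^{k-1}\to0$.
\end{remark}

\section{Examples}\label{sec:ex}
In this section $\mathbf e_i$ are the standard basis vectors, and $a'=3-a$ for
$a\in\{1,2\}$.

\subsection{The modes in which a gap is needed}
\begin{proposition}\label{prop:pattern}
For $J\subseteq\{1,\dots,N\}$ the following are equivalent.
\begin{enumerate}
\item[(i)] For all sizes, ranks and data, every run of Algorithm~\ref{alg} in
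which all modes outside $J$ have a gap has only KKT points as finite limit
points.
\item[(ii)] $J\subseteq\{p,p+1\}$ for some $1\le p<N$.
\end{enumerate}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:main} shows that (ii) implies (i). If (ii) fails, then $J$
contains two modes with a third mode between them. Modes of size one have a gap
and do not affect the iteration. So it suffices to give a counterexample with
$N=3$ in which mode $2$ has a gap. Take ranks $(2,2,2)$ and the fully observed
$3\times3\times3$ tensor
\[
\M=2\,\mathbf e_3\circ\mathbf e_1\circ\mathbf e_3+\sum_{a=1}^2
\big(\mathbf e_a\circ(\mathbf e_1+\mathbf e_3)\circ\mathbf e_a
+\mathbf e_a\circ\mathbf e_2\circ\mathbf e_{a'}\big).
\]
Start from $A_1=A_3=[\mathbf e_3,\mathbf e_a]$ and
$A_2=[\mathbf e_1,\mathbf e_2]$. Then $G_1G_1^\top=\diag(1,1,4)$, and we may
choose $A_1=[\mathbf e_3,\mathbf e_{a'}]$. Next $G_2G_2^\top=\diag(4,1,0)$, so
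mode $2$ has a gap and $A_2$ is kept. Finally $G_3G_3^\top=\diag(1,1,4)$, and we
may choose $A_3=[\mathbf e_3,\mathbf e_{a'}]$. The run thus alternates between
$a=1$ and $a=2$. At both iterates
$G_2G_2^\top\mathbf e_1=5\mathbf e_1+\mathbf e_3$, which is not in the range of
$A_2$. So neither is a KKT point.
\end{proof}

\subsection{Generic data}
The ties in this example come from special data. With missing entries, the
starting point can create ties for almost all data.

\begin{proposition}\label{prop:generic}
Take size $5\times5\times5$, ranks $(2,2,2)$ and
\[
\Omega=\{(i,a,a'),\ (a,i,a),\ (a,a',i):\ a\in\{1,2\},\ i\in\{3,4,5\}\}.
\]
For all data outside a proper algebraic subset, there is a run of
Algorithm~\ref{alg} that alternates between two non-KKT points.
\end{proposition}

\begin{proof}
Let $W$ be the span of $\mathbf e_3,\mathbf e_4,\mathbf e_5$. The data are six
vectors $b_{n,a}\in W$, with
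\[
\PO\M=\sum_{a=1}^2\big(b_{1,a}\circ\mathbf e_a\circ\mathbf e_{a'}
+\mathbf e_a\circ b_{2,a}\circ\mathbf e_a
+\mathbf e_a\circ\mathbf e_{a'}\circ b_{3,a}\big).
\]
Assume that $b_{n,1}$ and $b_{n,2}$ are linearly independent for each $n$. Since
$\dim W=3$, for small $\lambda\in(0,1)$ there are unit vectors $u_n\in W$ with
$\ip{u_n}{b_{n,a}}=\lambda<\|b_{n,a}\|$ for all $n$ and $a$. Start from
\[
\X=\PO\M+u_1\circ u_2\circ u_3,\qquad A_n=[u_n,\mathbf e_a]\quad(n=1,2,3).
\]
We claim that the sweep may replace each $A_n$ by $[u_n,\mathbf e_{a'}]$. Along
such a sweep, the basis vectors in the other two modes are
$(\mathbf e_a,\mathbf e_a)$ at update $1$, $(\mathbf e_{a'},\mathbf e_a)$ at
update $2$, and $(\mathbf e_{a'},\mathbf e_{a'})$ at update $3$. In each case the
corresponding fiber of $\X$ is zero, and the other three columns of $G_n$ are
$u_n$, $\lambda\mathbf e_1$ and $\lambda\mathbf e_2$. This proves the claim.

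The sweep ends with
$\T=u_1\circ u_2\circ u_3+\lambda\,\mathbf e_{a'}\circ u_2\circ\mathbf e_{a'}$.
The second term is supported on $\Omega$, so the imputation leaves $\X$
unchanged, and the run alternates between $a=1$ and $a=2$. At the iterate with
index $a$, the columns of $G_2$ are $u_2$, $b_{2,a}$ and two copies of
$\lambda\mathbf e_{a'}$. Hence
\[
(I-P_2)G_2G_2^\top u_2=\lambda(b_{2,a}-\lambda u_2)\ne0.\qedhere
\]
\end{proof}

\subsection{Escape to infinity}
Let $m_n=2$ and $r_n=1$ for all $n$, so that every mode has a gap. Index the
entries by subsets of $\{1,\dots,N\}$, and let $\Omega$ consist of $\emptyset$
and the singletons.

\begin{proposition}\label{prop:escape}
Let $\M_\emptyset=-\mu<0$ and $\M_{\{n\}}=b_n>0$. For a nonempty open set of
feasible starting points, case (b) of Theorem~\ref{thm:main} holds with
$\nu=\frac{N-1}{2N-1}$.
\end{proposition}

\begin{proof}
Consider the starting points with
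\[
g_0:=g(A^0,\X^0)<\tfrac12\big(\mu^2+\min_nb_n^2\big),\qquad
(\Pi_{A^0}\X^0)_\emptyset>0 .
\]
They form an open set. To see that it is nonempty, take the rank-one tensor $\T$
with $\T_{\{n\}}=b_n$ and small $\T_\emptyset>0$. Let $A^0$ consist of its
normalized factors, and let $\X^0=\PO\M+\PC\T$.

Consecutive members of the list $\T_0^0,\dots,\T_N^0,\T_0^1,\dots$ differ in at
most one factor. So the polygonal path through them consists of tensors $\T$ of
rank at most one, and $\frac12\|\PO(\T-\M)\|^2\le g_0$ on it by convexity. If
such a tensor had $\T_\emptyset=0$, then some $\T_{\{n\}}$ would vanish too,
contrary to the bound on $g_0$. Hence $t_k:=\T^k_\emptyset>0$ for all $k$. The
same bound keeps $z_{k,n}:=\T^k_{\{n\}}$ in a compact subset of $(0,\infty)$.
Because $\T^k$ has rank one,
\begin{equation}\label{eq:entries}
\T^k_S=t_k^{1-|S|}\prod_{n\in S}z_{k,n}\qquad(S\subseteq\{1,\dots,N\}).
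\end{equation}

One diagonal entry of $\R^k_{(n)}(\T^k_{(n)})^\top$ is
$z_{k,n}(b_n-z_{k,n})+O(\|\V^k\|\|\T^k\|)$. Also,
\[
0=\ip{\R^k}{\T^k}=-t_k(\mu+t_k)+\sum_nz_{k,n}(b_n-z_{k,n})-\ip{\V^k}{\T^k}.
\]
With \eqref{eq:key}, these two facts give
\begin{equation}\label{eq:tz}
t_k+\sum_n|z_{k,n}-b_n|\le C(1+\rho_k)d_k .
\end{equation}
If $\X^k$ were bounded, then $t_k\to0$, and \eqref{eq:entries} would give
$\|\X^k\|\ge\|\T^k\|\to\infty$. So case (b) holds.

Now $\sum_{j=k}^{2k-1}\rho_j^2d_j^2\le Ck^{4\nu-1}$. Hence
$\rho_kd_k\le Cf_k$ along a subsequence. Along it, \eqref{eq:tz} yields
\[
\tfrac12\|\R^k\|^2=\tfrac12(\mu+t_k)^2+\tfrac12\sum_n(z_{k,n}-b_n)^2
+\tfrac12\|\V^k\|^2=\tfrac12\mu^2+\mu t_k+O(f_k^2).
\]
Thus $g_*=\frac12\mu^2$ and $f_k\sim\mu t_k$ along this subsequence, while
$\rho_k\sim t_k^{1-N}\prod_nb_n$ by \eqref{eq:entries}. Comparing powers of $k$
gives $\nu=(N-1)(1-2\nu)$.
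\end{proof}

These data have an exact rank-one completion. So escape can occur even when
\eqref{eq:prob} has a solution. The example also shows that the bound
$\nu<\frac12$ cannot be lowered uniformly in $N$.

\section{Conclusions}\label{sec:end}
The gap condition for iHOOI can be dropped in two consecutive modes and in no
other pattern, and generic data do not make it superfluous. Under the weaker
condition, the imputed tensors either converge or escape in a fixed direction at
an exact rational power rate.

Some questions remain open. In the escaping case we prove that the KKT residual
at $(A^k,\X^k)$ vanishes in mean square. Convergence along the whole sequence is
proved only at $(A^{k+1},\X^k)$, with a gap in modes $2,\dots,N$. We do not prove
that all factor subspaces converge in that case. Finally, the cycles in
Section~\ref{sec:ex} use special starting points and exact ties. They do not rule
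out a theorem without gaps for almost every starting point.

\appendix
\section{Alternating least squares}
The second method of \cite{xu17}, ALSaS, also keeps a core. At iteration $k$ it
sets the core to $\X^k\times_1(A_1^k)^\top\cdots\times_N(A_N^k)^\top$, which
gives the approximation $\T_0^k=\Pi_{A^k}\X^k$. For $n=1,\dots,N$ it then refits
the $n$th factor to $\X^k$ by unconstrained least squares, which gives $\T_n^k$.
Finally it orthonormalizes the factors to $A^{k+1}$ without changing
$\T^k=\T_N^k$, and sets $\X^{k+1}=\PO\M+\PC\T^k$. A subsequence result for this
method is stated in \cite{xu17}.

\begin{theorem}\label{thm:als}
For all data, ranks, index sets and starting points, ALSaS generates an
imputation sequence that satisfies (a) or (b) of Lemma~\ref{lem:dich}. In case
(a), both $\X^k$ and $\T^k$ converge.
\end{theorem}

\begin{proof}
Condition \eqref{eq:imp1} holds because $\T^k$ is an orthogonal projection of
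$\X^k$. Let $\T_{-1}^{k+1}=\T^k+\ip{\V^k}{\cS^k}\cS^k$ be the projection of
$\X^{k+1}$ onto $\RR\T^k$. For $0\le n\le N$, the tensor $\T_n^{k+1}$ is the
projection of $\X^{k+1}$ onto a linear space containing $\T_{n-1}^{k+1}$. Hence
\[
e_k=\tfrac12\sum_{n=0}^N\|\T_n^{k+1}-\T_{n-1}^{k+1}\|^2\ge0 .
\]
Put $\R'_n=\X^{k+1}-\T_n^{k+1}$. Since
$\R'_{-1}=\R^k+\V^k-\ip{\V^k}{\cS^k}\cS^k$, we obtain
\[
\|\R'_n-\R^k\|\le Cw_k,\qquad\|\T_n^{k+1}-\T^k\|\le C\delta_k
\qquad(0\le n\le N).
\]
The normal equations give $\Pi_{A^{k+1}}\R'_0=0$ and
$(\R'_n)_{(n)}(\T_n^{k+1})_{(n)}^\top=0$ for $n\ge1$. Therefore
$\Gamma_k\le C(\|\T^k\|w_k+\delta_k)$, which implies \eqref{eq:key}. Now apply
Lemma~\ref{lem:dich}. In case (a), the increments of $\X^k$ and $\T^k$ are
summable.
\end{proof}

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}
We use the following standard facts; see \cite{bcr,vdd} for (S1)--(S4) and
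\cite{loj} for (S5).
\begin{enumerate}
\item[(S1)] A set defined by a first-order formula in semialgebraic sets is
semialgebraic. A countable semialgebraic subset of $\RR$ is finite. The graph of
a real semialgebraic function lies in the zero set of a nonzero polynomial.
\item[(S2)] A semialgebraic function $h$ of one variable either vanishes for all
large $t$, or is $C^1$ for large $t$ with $h(t)\sim ct^\lambda$ and
$th'(t)/h(t)\to\lambda$, where $c\ne0$ and $\lambda$ is rational. The same holds
as $t\to0^+$.
\item[(S3)] Every point in the closure of a semialgebraic set is the limit of a
semialgebraic curve in that set.
\item[(S4)] A semialgebraic family of nonempty sets has a semialgebraic
selection. In a semialgebraic family of functions of one variable, the domain of
each member is a union of a uniformly bounded number of points and intervals, and
the member is $C^1$ and monotone on each of these intervals.
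\item[(S5)] Near a zero of an analytic function $\psi$ on an analytic Riemannian
manifold, $\|\nabla\psi\|\ge c|\psi|^\theta$ for some $c>0$ and
$\theta\in(0,1)$.
\end{enumerate}

\subsubsection*{Part (i)}
For $R\ge1$ and $t>0$ let
$h(R,t)=\min(\{1\}\cup\{\|\nabla\psi\|:\rho\le R,\ \psi=t\})$. By (S5),
compactness and (S2), for each $R$ we have $h(R,t)\sim c_Rt^{\theta_R}$ as
$t\to0^+$, with $c_R>0$ and $0\le\theta_R<1$. Let $Q\ne0$ be a polynomial with
$Q(R,t,h(R,t))=0$. For large $R$ the polynomial $Q(R,\cdot,\cdot)$ is nonzero,
and two of its monomials $t^ih^j$ must have the same order $i+j\theta_R$. So
$\theta_R$ has denominator at most $\deg Q$, and $\theta_R\le1-1/\deg Q$.

Fix a rational $\theta\in(1-1/\deg Q,1)$, and let $t(R)$ be the supremum of all
$t_0\le1$ such that $h(R,t)\ge t^\theta$ on $(0,t_0)$. For large $R$ this
function is positive and semialgebraic. By (S2), $t(R)>R^{-\beta}$ for some
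$\beta>0$ and all large $R$.

\subsubsection*{Parts (ii) and (iii)}
Write $u=(x/\rho,y)$. This variable ranges over a compact manifold, and
$\partial_\rho\psi=-s$ and $\|\nabla_u\psi\|=\rho\tau$.

Consider a sequence in a semialgebraic subset of $\{\psi>0\}$ along which
$\rho\to\infty$, $\psi\to0$, and finitely many further semialgebraic functions
have limits in $[-\infty,\infty]$. Apply (S3) to the joint graph of these
functions, after compressing each coordinate by $z\mapsto z/(1+|z|)$. This gives
a semialgebraic curve in the same set with the same limits, which we parametrize
by $\rho$. By (S2), along this curve $\rho\,u'(\rho)\to0$ and
$\psi\sim a\rho^{-\ell}$, with $a>0$ and a rational $\ell>0$. The chain rule
gives
\begin{equation}\label{eq:curve}
s=(\ell+o(1))\,\psi/\rho+o(1)\,\tau .
\end{equation}
If (ii) failed, there would be such a curve with $\rho(|s|+\tau)/\psi\to0$. This
contradicts \eqref{eq:curve}.

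On a curve with $\tau\le K|s|$, \eqref{eq:curve} gives $\rho s/\psi\to\ell$. Let
$L$ be the set of all real limits of $\rho s/\psi$ along sequences with
$\rho\to\infty$, $\psi\to0^+$ and $\tau\le K|s|$. Here $K$ ranges over
$[1,\infty)$ and $\psi$ over all polynomials of at most the given degree. By (S1)
the set $L$ is semialgebraic, and we have just seen that it consists of positive
rationals. So it is finite. We have also seen that infinite limits do not occur.

Now fix $\psi$, $K$ and $\alpha$. After decreasing $\alpha$, we may assume that
it is rational. Let
$W=\{\rho\ge1,\ 0<\psi\le\rho^{-\alpha},\ \tau\le K|s|\}$. If $W$ is bounded,
there is nothing to prove. Otherwise, the supremum of $\dist(\rho s/\psi,L)$ over
$W\cap\{\rho=R\}$ is a semialgebraic function of large $R$ and tends to zero. By
(S2) it is at most $R^{-\eps}$ for some $\eps\in(0,1]$ and all large $R$. If no
constant $D$ worked, there would be $\ell\in L$ and a curve in $W$ on which
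$\rho\to\infty$, $\rho s/\psi\to\ell$, and $\rho^\ell\psi$ tends to $0$ or
$\infty$. But on such a curve $\psi\sim a\rho^{-\ell}$ with $a>0$, a
contradiction.

\subsubsection*{Part (iv)}
We follow a curve of minimal gradient, as in Kurdyka \cite{kur}. Let
$F(u,\rho)=\rho^\ell\psi$, so that $\|\nabla_uF\|=\rho^{\ell+1}\tau$. For
$\rho\ge1$ and $|t|\le1$ put
\[
m(\rho,t)=\min\big(\{1\}\cup\{\|\nabla_uF(u,\rho)\|:F(u,\rho)=a+t\}\big).
\]
Where $m<1$, choose a minimizer $u(\rho,t)$ semialgebraically. Since $u$ is
bounded, (S4) shows that $\int\|\partial_tu\|\,dt$ is bounded uniformly in
$\rho$. Differentiating $F(u(\rho,t),\rho)=a+t$ gives $1\le m\|\partial_tu\|$ for
all but finitely many such $t$. Therefore
\[
\int_{-1}^1\frac{dt}{m(\rho,t)}\le C\qquad(\rho\ge1).
\]
The limit $m_\infty(t)=\lim_{\rho\to\infty}m(\rho,t)$ exists by (S2) and is
semialgebraic. By Fatou's lemma, $1/m_\infty$ is integrable. So (S2) gives a
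rational $\vartheta\in(0,1)$ with $m_\infty(t)>|t|^\vartheta$ for all small
$t\ne0$.

For such $t$, let $R(t)$ be the infimum of all $R\ge1$ such that
$m(\rho,t)\ge|t|^\vartheta$ for every $\rho\ge R$. This function is finite and
semialgebraic. Hence there are $\omega>0$ and $\eta_0>0$ with
$R(t)<|t|^{-\omega}$ for $0<|t|\le\eta_0$. Consider a point at which $t=F-a$ lies
in this range. If $\rho\ge|t|^{-\omega}$, then
$|t|^\vartheta\le\|\nabla_uF\|$. Otherwise
$|t|^\vartheta\le\rho^{-\vartheta/\omega}$. This proves (iv) with
$\eta=\min(\eta_0,\vartheta/\omega)$.\qed

\end{document}
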